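# Optimal Hashing without False Negatives for $l_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $l_p^d$ can be hashed when false negatives are forbidden. Each point goes to one bucket, and a query inspects at most $2^s$ buckets in expectation. The query must meet every point at distance below $1$. It may meet a given point at distance at least $c$ with probability at most $2^{-k}$. For every fixed $p\in[1,\infty]$ and all $1\le s,k\le d$, the best possible factor is
$$c=\Theta\Big(\big(\tfrac ds\big)^{1/\bar p}+\tfrac ds\big(\tfrac kd\big)^{1/\bar p}\Big),\qquad \bar p=\max\{p,2\}.$$
We also show that:

- for $c\ge9$, the shortest sketch of a point of $l_p^d$ that never rejects a close query has $\Theta(k+d/c^{\bar p}+k^{1/\bar p}d^{1-1/\bar p}/c)$ bits, while for $p>2$ linear sketches can need polynomially more measurements;
- in every normed space, the best factor for constant $s$ and $k$ is the absolutely summing constant of the space, up to a constant factor.

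For hashing into a single table, this answers the question of Pacuk, Sankowski, Węgrzycki and Wygocki [23] of whether their restriction $c=\Omega(\max\{\sqrt d,d^{1-1/p}\})$ is essential.

## 1 Introduction

In the *$c$-approximate near neighbor* problem we preprocess $n$ points of $\mathbb R^d$. Given a query, we must report the points within a fixed radius of it, and we may also report points up to $c$ times farther away. We scale the radius to $1$. The standard tool in high dimension is *locality-sensitive hashing* (LSH) [16]. It misses a close point with some probability, and such a miss is called a *false negative*.

Pacuk et al. [23] removed false negatives in every $l_p$ by letting the query inspect several buckets. The following definition keeps this guarantee and puts no restriction on the form of the hash function. Throughout, $s$ and $k$ are positive integers and $c\ge1$.

**Definition 1.** A *$(c,s,k)$-family* for a normed space $X=(\mathbb R^d,\|\cdot\|)$ is a random pair $(h,N)$. The function $h$ maps each point to one of countably many buckets, and $N$ maps each point to a set of buckets.¹ For all $x,y$:

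- if $\|x-y\|<1$, then $h(x)\in N(y)$ for every outcome;
- $\mathbb E|N(y)|\le2^s$;
- if $\|x-y\|\ge c$, then $\mathbb P[h(x)\in N(y)]\le2^{-k}$.

We write $c_X(s,k)$ for the infimum of the $c$ for which such a family exists.

A family can be used in two ways. We can store $x$ in $h(x)$ and read $N(y)$ at query time, or store $x$ in all of $N(x)$ and read only $h(y)$. Either way, all close points are found and at most $n2^{-k}$ far points are examined in expectation.

The construction of [23] rounds $m$ random linear forms and takes the $3^m$ surrounding grid cells as $N(y)$. It achieves $s=\Theta(k)$ and $c=O(d^{1-1/\bar p})$. Its authors showed that their functions cannot give a much smaller $c$, and asked whether the restriction can be relaxed or is essential.

In this paper we find the whole trade-off. Put
$$\Phi_p(s,k)=\Big(\frac ds\Big)^{1/\bar p}+\frac ds\Big(\frac kd\Big)^{1/\bar p}.$$
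Our main result, Theorem 1, states that $c_{l_p^d}(s,k)=\Theta(\Phi_p(s,k))$ for all $s,k\le d$. In particular, no family that inspects a constant number of buckets beats the factor of [23]. Theorem 2 explains this factor: in any normed space $X$, the value $c_X(1,1)$ is within a universal constant of the absolutely summing constant $\pi_1(X)$.

The same bounds govern how much must be remembered about the data when its points are not kept.

**Definition 2.** A *$(c,k)$-filter* encodes $n$ points in $bn$ bits, using a public random string, and answers queries from the encoding and that string. A query at distance below $1$ from some point is always accepted. A fixed query at distance at least $c$ from all the points is accepted with probability at most $2^{-k}$. A filter for $n=1$ is called a *sketch*.

Theorem 3 gives the optimal sketch size in every $l_p^d$. It also gives the optimal filter size whenever $k=\Omega(\log n)$. For $p>2$ the answer has two unexpected features. Take $c=d^{1/12}$ and $k=1$.

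| Space | Optimal number of bits | Linear measurements needed |
|---|---|---|
| $l_2^d$ | $\Theta(d^{5/6})$ | $\Omega(d^{5/6})$ |
| $l_4^d$ | $\Theta(d^{2/3})$ | $\Omega(d^{8/9})$ |

First, $l_4$ is polynomially *easier* than Euclidean space here, the reverse of the situation with two-sided error. Second, the optimum in $l_4$ cannot be reached by projecting and rounding each measurement (Theorem 4).

Our bounds count buckets and bits. We make no claim about the time needed to evaluate the optimal hash functions.

¹ We assume that the events $h(x)=a$ and $a\in N(y)$ are jointly measurable in the point and the random outcome. The same convention applies to filters.

## 2 Related Work

### 2.1 Near neighbors without false negatives

Pagh [24] gave LSH without false negatives for the Hamming distance. Wygocki [29] lowered the false positive probability of [23], keeping the same order of $c$. Sankowski and Wygocki [27] reached much smaller $c$ in $l_2$ by splitting the problem into about $d/\log n$ low-dimensional instances. Ahle [1], for the Hamming distance, and Wei [28], for $1\le p\le2$, matched the exponents of data-independent Monte Carlo hashing.

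In these last three structures a point is stored in many buckets *and* a query reads many buckets, so they fall outside Definition 1. Corollary 1 shows that this is forced: at constant $c$, if both numbers are polynomial in $n$, then both are $\Omega(d/\log n)$.

### 2.2 Sketches and filters

With two-sided error and constant $c$, sketches have constant size for $p\le2$. For $p>2$ they have size $d^{1-2/p}$ up to logarithms [6, 17]. Andoni, Krauthgamer and Razenshteyn [5] characterized the norms with constant-size sketches through linear embeddings. Theorem 2 is a one-sided counterpart of their result.

Filters without false negatives were introduced for the Hamming distance by Goswami, Pagh, Silvestri and Sivertsen [15]. Klenin and Kozachinskiy [19] determined the one-sided communication complexity of the gap Hamming problem up to a logarithm. Their lower bound gives the term $d/c^2$ for $p=1$, but yields only $d/c^{2p}$ in $l_p$. Biton et al. [8] prove a space lower bound for deterministic filters on the Euclidean sphere. We know of no earlier tight bound for $2<p<\infty$, or of the joint dependence on $d$, $c$ and $k$.

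### 2.3 Random partitions

When false positives are also forbidden, Definition 1 essentially describes *sparse partitions*, also called *consistent hashing*. There the trade-off $s=\Theta(d/c)$ is known [13, 14, 7]. It corresponds to the endpoint $k=d$ of our formula.

We use several existing ideas.

- Carving space with random translates of a body appears in [10, 3].
- Finding a set of small surface area inside a cube through the density $\prod\cos^2$ is due to Kindler, O'Donnell, Rao and Wigderson [18] and to Alon and Klartag [2]. Naor [21] uses such sets to partition normed spaces.
- Giving the coordinates random scales is the precision sampling of Andoni, Krauthgamer and Onak [4].
- Our lower bound uses standard region growing. It then passes from Lipschitz functions to linear forms by differentiation, as Farmer and Johnson do [12]. Its spectral step resembles the one in [22].

## 3 Basic Construction

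Let $B$ be the open unit ball of $X$ and let $\|\cdot\|_*$ be the dual norm. In $l_p^d$ we let $1/p+1/q=1$. Our two families for $l_p$ come from one procedure, applied to different shapes.

**Lemma 1 (Carving).** *Let $A$ be a nonempty bounded open set. There is a random pair $(h,N)$ without false negatives such that*
$$\mathbb E|N(y)|=\frac{\operatorname{vol}(A+2B)}{\operatorname{vol}(A)},\qquad
\mathbb P[h(x)\in N(y)]\le\frac{\operatorname{vol}\big((A+B)\cap(A+2B+x-y)\big)}{\operatorname{vol}(A+B)}.$$

*Proof.* Take a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$. View its points as centers $u$ that arrive over time. Almost surely the arrival times are distinct, each bounded region receives finitely many centers in finite time, and the sets $u+A$ cover $\mathbb R^d$. We discard the remaining null event.

The buckets are the centers. Let $h(x)$ be the first center with $x\in u+A+B$. Let $u_y$ be the first center with $y\in u_y+A$. Let $N(y)$ consist of the centers $u$ with $y\in u+A+2B$ that arrive no later than $u_y$.

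If $\|x-y\|<1$, then $x\in u_y+A+B$, so $h(x)$ arrives no later than $u_y$. Also $y\in h(x)+A+2B$. Hence $h(x)\in N(y)$.

The size of $N(y)$ is geometric with success probability $\operatorname{vol}(A)/\operatorname{vol}(A+2B)$. Finally, $x-h(x)$ is uniform in $A+B$, and $h(x)\in N(y)$ requires $y-h(x)\in A+2B$. ∎

For $p\le2$ and $p=\infty$ the right shape is a ball. We need a form of the well-known concentration of measure on $l_p$ balls, which we prove in Appendix A.

**Observation 1 (Overlap of two balls).** *For $p\in[1,2]$ and every $z\in l_p^d$,*
$$\operatorname{vol}(B\cap(B+z))\le2\exp\big(-d\|z\|_p^2/44^2\big)\operatorname{vol}(B).$$

**Lemma 2 (Balls).** *Let $s\le d$ and let $k$ be arbitrary.*

*(a) Every $d$-dimensional normed space has a $(9d/s,s,k)$-family.*

*(b) For $p\in[1,2]$, the space $l_p^d$ has a $(440\,\Phi_p(s,k),s,k)$-family.*

*Proof.* Apply Lemma 1 to $A=RB$ with $R=3d/s$. Then $\mathbb E|N(y)|=(1+2/R)^d\le e^{2s/3}\le2^s$. A false positive requires $\|x-y\|<2R+3\le9d/s$, which proves (a).

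For (b), note that $R+2\le5d/s$. By Observation 1, the false positive probability is at most
$$\Big(\frac{R+2}{R+1}\Big)^d\cdot2\exp\Big(-\frac{dc^2}{44^2(R+2)^2}\Big)\le2^{s+1}\exp\Big(-\frac{c^2s^2}{220^2d}\Big).$$
Since $c=440\,\Phi_p(s,k)\ge440\sqrt{d(s+k)}/s$, this is at most $2^{s+1}e^{-4(s+k)}\le2^{-k}$. ∎

For $2<p<\infty$ a far pair may differ in a single coordinate. We therefore want a shape that is narrow along every axis, yet grows slowly when $B$ is added to it. A box with rounded corners has both properties.

**Observation 2 (Rounded boxes).** *Let $p\ge2$ and $\sigma_1,\dots,\sigma_d>0$. There is a random nonempty open set $A\subseteq\prod_i(-\sigma_i,\sigma_i)$ such that, in $l_p^d$,*
$$\mathbb E\,\frac{\operatorname{vol}(A+2B)}{\operatorname{vol}(A)}\le\exp\Big(2\pi\Big(\sum_i\sigma_i^{-q}\Big)^{1/q}\Big).$$

*Proof.* Let $f(w)=\prod_i\sigma_i^{-1}\cos^2(\pi w_i/2\sigma_i)$ in the box, and $f=0$ outside it. This is a log-concave, continuously differentiable probability density. A direct computation gives $\int(\partial_if)^2/f=\pi^2/\sigma_i^2$. As $q\le2$, Jensen's inequality yields
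$$\int\|\nabla f\|_q\le\Big(\sum_i\int\Big|\frac{\partial_if}{f}\Big|^qf\Big)^{1/q}\le\pi\Big(\sum_i\sigma_i^{-q}\Big)^{1/q}.$$

For $t\ge0$ put $F(t)=\int\max_{\|v\|_p\le t}f(w+v)\,dw$. The integrand is log-concave in $(w,t)$. Marginals of log-concave functions are log-concave [26], so $F$ is log-concave. We have $F(0)=1$, and dominated convergence gives the right derivative $F'(0)=\int\|\nabla f\|_q$. Hence $F(2)\le\exp(2F'(0))$.

Now draw $u>0$ with density $u\mapsto\operatorname{vol}\{f>u\}$, and set $A=\{f>u\}$. The expectation in the statement equals $\int_0^\infty\operatorname{vol}(\{f>u\}+2B)\,du=F(2)$. ∎

A box with equal sides catches differences that are concentrated on few coordinates. To catch all differences at once, we choose the sides at random.

**Lemma 3 (Random boxes).** *Let $2<p<\infty$, $\kappa=\frac{p-1}{p-2}$ and $s\le d$. For every $k$, the space $l_p^d$ has a $(c,s,k)$-family with $c=384\,\kappa\,\Phi_p(s,k)$.*

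*Proof.* Put $\beta=s/d$, $\sigma_0=32s^{-1/p}$ and $L=32\kappa d^{1/q}/s$. Note that $L\ge\sigma_0$. Draw independent uniform $U_1,\dots,U_d\in(0,1)$ and set
$$\sigma_i=\begin{cases}\sigma_0&\text{if }U_i\le\beta,\\ LU_i^{1/p}&\text{otherwise.}\end{cases}$$
Take $A$ from Observation 2 and apply Lemma 1.

*Number of buckets.* Let $W_i=(\sigma_0/\sigma_i)^q$ and $W=\sum_{i=1}^dW_i$. If $U_i\le\beta$, then $W_i=1$. Otherwise $W_i=\kappa^{-q}\beta U_i^{1-q}\le\beta^{2-q}\le1$. Since $\int_0^1u^{1-q}du=\kappa$, we get $\mathbb EW_i\le2\beta$, and so $\mathbb EW\le2s$. Moreover,
$$2\pi\Big(\sum_{i=1}^d\sigma_i^{-q}\Big)^{1/q}=\frac{2\pi}{32}s^{1/p}W^{1/q}\le\frac{s+W}5.$$
The $W_i$ are independent and lie in $[0,1]$. Therefore
$$\mathbb E|N(y)|\le\mathbb Ee^{(s+W)/5}\le\exp\big(s/5+2s(e^{1/5}-1)\big)\le2^s.$$

*False positives.* Let $z=x-y$ with $\|z\|_p\ge c$. Call a coordinate $i$ *exposed* if $|z_i|\ge4\sigma_i$. A false positive requires $z\in A-A+3B$. Then $z=z'+z''$ with $|z_i'|<2\sigma_i$ for all $i$ and $\|z''\|_p<3$. On exposed coordinates $|z''_i|\ge|z_i|/2$, so a false positive requires
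$$\sum_{i\text{ exposed}}|z_i|^p<6^p.\tag{1}$$

By the choice of $c$, we have $c\ge384(d/s)^{1/p}$ and $c\ge12Lk^{1/p}$. Split the coordinates into three classes.

- Those with $|z_i|\ge4L$ are always exposed. If they contribute at least $6^p$ to $\|z\|_p^p$, then (1) never holds. So assume that they contribute less than $6^p\le c^p/4$.
- Those with $|z_i|<4\sigma_0$ contribute at most $128^pd/s\le c^p/4$.
- The others form a set $M$ with $\sum_{i\in M}|z_i|^p\ge c^p/2$.

A coordinate $i\in M$ is exposed whenever $U_i\le\max\{\beta,(|z_i|/4L)^p\}$. Define
$$H=\sum_{i\in M,\ i\text{ exposed}}\min\{1,\ k|z_i|^p/6^p\}.$$
Inequality (1) implies $H<k$. To bound $\mathbb EH$, use the probability $(|z_i|/4L)^p$ when the minimum equals $1$, and the probability $\beta$ otherwise:
$$\mathbb EH\ge\frac{c^p}2\min\Big\{\frac1{(4L)^p},\frac{\beta k}{6^p}\Big\}\ge\frac{3^pk}2\ge4k.$$
The terms of $H$ are independent and lie in $[0,1]$. Hence
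$$\mathbb P[H<k]\le e^k\,\mathbb Ee^{-H}\le e^{k-\mathbb EH/2}\le2^{-k}.\qquad∎$$

Our last family works in every normed space. Its factor is given by a classical invariant.

**Definition 3.** For $r\ge1$, the *$r$-summing constant* $\pi_r(X)$ is the least $C$ such that all finite sequences $x_1,\dots,x_m\in X$ satisfy
$$\sum_i\|x_i\|^r\le C^r\max_{\|v\|_*\le1}\sum_i|\langle v,x_i\rangle|^r.$$
The *absolutely summing constant* is $\pi_1(X)$.

Pietsch's theorem [25] provides a probability measure $\nu$ on the dual unit ball such that $\|z\|\le\pi_1(X)\int|\langle v,z\rangle|\,d\nu(v)$ for every $z$.

**Lemma 4 (Hyperplanes).** *Every $X$ has a $(c,s,k)$-family with $c=(1+2k/s)\,\pi_1(X)$.*

*Proof.* Let $\lambda=(s\ln2)/2$. Take a Poisson process of pairs $(v,t)$, with $t\in\mathbb R$, of intensity $\lambda\,d\nu\,dt$. Let $h(x)$ be the set of pairs for which the test $\langle v,\cdot\rangle>t$ has different results at $x$ and at $0$. Outside a null event, this set is finite for all $x$.

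Call a pair *uncertain* for $y$ if $|t-\langle v,y\rangle|<1$. Let $N(y)$ consist of all sets that differ from $h(y)$ only in uncertain pairs. If $\|x-y\|<1$, then only uncertain pairs can separate $x$ from $y$, so $h(x)\in N(y)$. The number of uncertain pairs is Poisson with mean $2\lambda$. Thus $\mathbb E|N(y)|=e^{2\lambda}=2^s$.

If $\|x-y\|\ge c$, the number of separating pairs that are not uncertain is Poisson with mean
$$\lambda\int(|\langle v,x-y\rangle|-1)_+\,d\nu\ge\lambda\Big(\frac c{\pi_1(X)}-1\Big)=k\ln2.$$
A false positive requires this number to be zero. ∎

### 3.1 Tightness of bounds

We now show that no family does better than Lemmas 2 and 3. We first extract from a family a single set that grows slowly under addition of $B$, yet is usually left behind by a long random step.

**Definition 4.** Let $S$ be a positive integer. The triple $(c,S,k)$ is *admissible* for $X$ if the following holds. For every finitely supported random vector $Z$ with
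$$\varepsilon:=2^{-k}+\mathbb P[\|Z\|<c]\le3/4,$$
there is a bounded set $A$ of positive volume such that
$$\operatorname{vol}(A+B)\le e^S\operatorname{vol}(A)\qquad\text{and}\qquad\mathbb P[x+Z\in A+B]\le\sqrt\varepsilon\ \text{ for all }x\in A.$$

**Lemma 5 (One good bucket).** *If $X$ has a $(c,s,k)$-family, then $(c,4s,k)$ is admissible.*

*Proof.* Fix $Z$, independent of the family. Take a ball $Q$ so large that $\operatorname{vol}(Q+B)\le2\operatorname{vol}(Q)$. For a given outcome $(h,N)$, call $x\in Q$ *good* if $\mathbb P_Z[h(x)\in N(x+Z)]\le\sqrt\varepsilon$.

The mean of this probability over $(h,N)$ is at most $\varepsilon$. By Markov's inequality, each $x$ is good with probability at least $1-\sqrt\varepsilon>1/8$. Also $\mathbb E\int_{Q+B}|N(y)|\,dy\le2^{s+1}\operatorname{vol}(Q)$. So some outcome satisfies
$$\int_{Q+B}|N(y)|\,dy<2^{s+4}\operatorname{vol}\{x\text{ good}\}.$$

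Fix this outcome, and let $A_a$ be the set of good points in bucket $a$. There are no false negatives, so $y\in A_a+B$ implies $a\in N(y)$. Therefore $\sum_a\operatorname{vol}(A_a+B)<2^{s+4}\sum_a\operatorname{vol}(A_a)$. It follows that some $A=A_a$ has $\operatorname{vol}(A+B)<2^{s+4}\operatorname{vol}(A)\le e^{4s}\operatorname{vol}(A)$.

For $x\in A$, the event $x+Z\in A+B$ implies $h(x)\in N(x+Z)$. Since $x$ is good, it has probability at most $\sqrt\varepsilon$. ∎

The next lemma turns admissibility into conditions on linear forms. For a random vector $V$ write
$$w_r(V)=\max_{\|v\|_*\le1}\big(\mathbb E|\langle v,V\rangle|^r\big)^{1/r}.$$

**Lemma 6 (From buckets to linear forms).** *Let $(c,S,k)$ be admissible for $X$. The following hold for finitely supported random vectors.*

*(a) If $\|Z\|\ge c$ always, then $w_r(Z)\ge r/(40S)$ for every $r\in[1,S]$.*

*(b) Let $Y$ be symmetric with $w_1(Y)\le1/(100S)$, and let $Z$ be the sum of $2k$ independent copies of $Y$. Then $\mathbb P[\|Z\|<c]>2^{-k-1}$.*

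*Proof.* We begin with a construction used in both parts. Let $Z$, $\varepsilon$ and $A$ be as in Definition 4, and put $D=A+\frac12B$. Write $x\in D$ as $x'+u$ with $x'\in A$ and $\|u\|<\frac12$. If $x+Z\in D$, then $x'+Z\in A+B$. Hence
$$\mathbb P[x+Z\in D]\le\sqrt\varepsilon\qquad\text{for all }x\in D.\tag{2}$$

Fix $r\in[1,S]$ and let $m=\lceil S/r\rceil\le2S/r$. Put $A_0=A$ and $A_j=A+\frac j{2m}B$ for $1\le j\le m$. Since $\operatorname{vol}(A_m)\le e^{rm}\operatorname{vol}(A_0)$, some $j<m$ satisfies $\operatorname{vol}(A_{j+1})\le e^r\operatorname{vol}(A_j)$. Define
$$g(x)=\min\big\{1,\ (j+1-2m\operatorname{dist}(x,A))_+\big\}.$$
This function is $2m$-Lipschitz, equals $1$ on $A_j$, and vanishes outside $A_{j+1}\subseteq D$. Consequently
$$\int\|\nabla g\|_*^r\le(2m)^r\operatorname{vol}(A_{j+1})\le(11S/r)^r\int g^r.$$
For a fixed vector $u$, integration along segments and Jensen's inequality give $\int|g(x+u)-g(x)|^rdx\le\int|\langle\nabla g(x),u\rangle|^rdx$. Thus every finitely supported $V$ satisfies
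$$\mathbb E\int|g(x+V)-g(x)|^rdx\le\Big(\frac{11S\,w_r(V)}r\Big)^r\int g^r.\tag{3}$$

(a) Here $\varepsilon\le1/2$. By (2), the left side of (3) for $V=Z$ is at least $(1-2^{-1/2})\int g^r$. So $11S\,w_r(Z)/r\ge1-2^{-1/2}$, which gives the claim.

(b) Suppose the claim fails. Then $\varepsilon\le\frac32\cdot2^{-k}\le(3/4)^k$, so the construction applies. Take $r=1$, rescale $g$ so that $\int g=1$, and put $\varphi=\sqrt g$.

The operator $T\psi(x)=\mathbb E\psi(x+Y)$ is bounded and self-adjoint on $L_2(\mathbb R^d)$. We use $(\sqrt a-\sqrt b)^2\le|a-b|$ and (3) for $V=Y$:
$$\langle\varphi,T\varphi\rangle=1-\tfrac12\mathbb E\int(\varphi(x+Y)-\varphi(x))^2dx\ge1-\tfrac{11}{200}=0.945.$$
Apply Jensen's inequality to the convex function $t^{2k}$ and the spectral measure of $\varphi$. It gives $\langle\varphi,T^{2k}\varphi\rangle\ge0.945^{2k}>0.89^k$.

On the other hand, (2) and the symmetry of $Z$ give
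$$\langle\varphi,T^{2k}\varphi\rangle=\mathbb E\int\varphi(x)\varphi(x+Z)\,dx\le\tfrac12\mathbb E\int\big(g(x)1_D(x+Z)+g(x+Z)1_D(x)\big)dx\le\sqrt\varepsilon.$$
Since $\sqrt\varepsilon<0.87^k$, this is a contradiction. ∎

It remains to choose the random vectors. The next observation is proved in Appendix B.

**Observation 3 (Hard differences).** *The following hold in $l_p^d$.*

*(a) If $\xi$ is uniform in $\{-1,1\}^d$, then $w_r(d^{-1/p}\xi)\le2(r/d)^{1/\bar p}$ for every positive integer $r$.*

*(b) Let $k\le d/512$. There is a finitely supported symmetric $Y$ with $w_1(Y)\le1$ such that the sum $Z$ of $2k$ independent copies of $Y$ satisfies*
$$\mathbb P\big[\|Z\|_p<k^{1/\bar p}d^{1-1/\bar p}/24\big]\le4^{-k}.$$

**Lemma 7 (Lower bound for $l_p$).** *There is a universal constant $\gamma>0$ with the following property. If $k\le d$ and $(c,S,k)$ is admissible for $l_p^d$, then $c\ge\gamma\,\Phi_p(S,k)$.*

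*Proof.* Apply Lemma 6(a) to $Z=cd^{-1/p}\xi$ with $r=S$. Observation 3(a) then gives $c\ge(d/S)^{1/\bar p}/80$.

We turn to the second term of $\Phi_p$. If $d<512$, this term is at most $512\le512c$. Otherwise put $k'=\min\{k,\lfloor d/512\rfloor\}\ge k/1024$. Decreasing $k$ preserves admissibility, so $(c,S,k')$ is admissible.

Take $Y$ from Observation 3(b) for $k'$, and apply Lemma 6(b) to $Y/(100S)$. As $4^{-k'}\le2^{-k'-1}$, we get $c>k'^{1/\bar p}d^{1-1/\bar p}/(2400S)$. ∎

## 4 The Optimal Trade-off

The lemmas of Section 3 combine into our main result.

**Theorem 1.** *For all $p\in[1,\infty]$ and $1\le s,k\le d$,*
$$\gamma'\,\Phi_p(s,k)\le c_{l_p^d}(s,k)\le C_p\,\Phi_p(s,k),$$
*where $\gamma'>0$ is universal and:*

- *$C_p=440$ for $1\le p\le2$,*
- *$C_p=384\frac{p-1}{p-2}$ for $2<p<\infty$,*
- *$C_\infty=9$.*

*Proof.* The upper bounds are Lemmas 2 and 3. Lemmas 5 and 7 give $c\ge\gamma\,\Phi_p(4s,k)\ge\frac\gamma4\Phi_p(s,k)$. ∎

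At $s=k=1$ the optimum has order $\max\{\sqrt d,d^{1-1/p}\}$, the factor of [23]. The data structures of [23] use $s,k=\Theta(\log n)$. In that regime, for $d\ge\max\{s,k\}$, the optimum has order $(d/\log n)^{1-1/\bar p}$. So their factor can be improved by $(\log n)^{1-1/\bar p}$, and no choice of hash functions improves it by more.

**Theorem 2.** *For every finite-dimensional normed space $X$ and all $s,k$,*
$$\frac1{160}\max_{1\le r\le s}\frac rs\,\pi_r(X)\le c_X(s,k)\le\Big(1+\frac{2k}s\Big)\pi_1(X).$$
*In particular, $\pi_1(X)/160\le c_X(1,1)\le3\pi_1(X)$.*

*Proof.* The upper bound is Lemma 4. For the lower bound, take a $(c,s,k)$-family and nonzero vectors $x_1,\dots,x_m$. Let $Z=cx_i/\|x_i\|$ with probability proportional to $\|x_i\|^r$. By Lemmas 5 and 6(a),
$$\Big(\frac r{160s}\Big)^r\le w_r(Z)^r=c^r\,\frac{\max_{\|v\|_*\le1}\sum_i|\langle v,x_i\rangle|^r}{\sum_i\|x_i\|^r}.$$
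Hence $\pi_r(X)\le160sc/r$. ∎

### 4.1 Sketches and filters

A filter need not be based on hashing, and its encoding may depend on the whole data set in any way. Nevertheless, the same lower bound applies. From now on, implied constants depend only on $p$, and we read $d/c^\infty$ as $0$.

**Theorem 3.** *Let $p\in[1,\infty]$, $c\ge9$ and $n,k\ge1$. Let $b$ be the least positive integer for which $l_p^d$ has a $(c,k)$-filter for $n$ points with $bn$ bits. Then:*

- $b=\Omega\big(k+d/c^{\bar p}+k^{1/\bar p}d^{1-1/\bar p}/c\big)$,
- $b=O\big(k+d/c^{\bar p}+(k+\log n)^{1/\bar p}d^{1-1/\bar p}/c\big)$.

*The bounds match for sketches, and more generally whenever $\log n=O(k)$.*

*Proof.* *Upper bound.* Let $k'=k+1+\lceil\log_2n\rceil$ and
$$s=\min\Big\{d,\ \Big\lceil C\big(d/c^{\bar p}+k'^{1/\bar p}d^{1-1/\bar p}/c\big)\Big\rceil\Big\}.$$
For $C$ large enough in terms of $p$, Lemmas 2 and 3 provide a $(c,s,k')$-family. When $s=d$ or $p=\infty$ we use Lemma 2(a).

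Rename the buckets by a random function into a set of $n2^{s+k+1}$ names. Store the set of names of $h(x_1),\dots,h(x_n)$, which takes at most $n(s+k+3)$ bits. Accept $y$ if some bucket of $N(y)$ has a stored name. There are no false negatives. A far query is accepted with probability at most $n2^{-k'}+2^s\cdot2^{-s-k-1}\le2^{-k}$.

*Lower bound.* On an infinite set of mutually far points, a filter is an approximate membership tester with false positive rate $2^{-k}$. Such a tester needs $\Omega(nk)$ bits [9], so $b=\Omega(k)$. If $k>d$, this already dominates the other terms. For $k\le d$, by Lemma 7 it suffices to prove that $(c,80b,k)$ is admissible.

Fix $Z$ and $\varepsilon$ as in Definition 4, and a ball $Q$ with $\operatorname{vol}(Q+B)\le2\operatorname{vol}(Q)$. Take translates $Q_1,\dots,Q_n$ of $Q$ at mutual distances at least $c+\max\|Z\|$. For a random string $\omega$ and an encoding $\mu$, let $R(\omega,\mu)$ be the set of accepted queries. Define
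$$A_i(\omega,\mu)=\big\{x\in Q_i:\ x+B\subseteq R(\omega,\mu),\ \ \mathbb P_Z[x+Z\in R(\omega,\mu)]\le\sqrt\varepsilon\big\}.$$

Draw independent uniform points $x_i\in Q_i$, and let $\mu$ be their encoding. When $\|Z\|\ge c$, the query $x_i+Z$ is far from all the points. As in Lemma 5, it follows that $x_i\in A_i(\omega,\mu)$ with probability above $1/8$. So with probability above $1/16$ this holds for at least $n/16$ indices.

Let $\alpha=2^{-16(b+6)}$, and suppose that all the sets $A_i(\omega,\mu)$ have volume at most $\alpha\operatorname{vol}(Q)$. Fix $\omega$ and take a union bound over encodings and sets of indices. The last event then has probability at most $2^{bn}2^n\alpha^{n/16}=2^{-5n}<1/16$, a contradiction.

Thus some $A=A_i(\omega,\mu)$ satisfies
$$\operatorname{vol}(A+B)\le(2/\alpha)\operatorname{vol}(A)\le e^{80b}\operatorname{vol}(A).$$
Since $A+B\subseteq R(\omega,\mu)$, the second condition of Definition 4 holds too. ∎

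Sketch sizes also limit schemes with many tables.

**Corollary 1.** *Let $c\ge9$. Suppose that a random data-independent rule assigns at most $m_1$ buckets to each data point of $l_p^d$ and at most $m_2$ buckets to each query. Suppose that pairs at distance below $1$ always share a bucket, and pairs at distance at least $c$ do so with probability at most $1/4$. Then*
$$\min\{m_1,m_2\}\cdot\log(4m_1m_2)=\Omega\big(d/c^{\bar p}+d^{1-1/\bar p}/c\big).$$

*Proof.* By symmetry assume $m_1\le m_2$. Rename the buckets at random with $4m_1m_2$ names. Let the sketch of a point be the names of its buckets, and accept a query if one of its own buckets has such a name. Accidental matches have probability at most $1/4$. This is a $(c,1)$-filter for one point with $O(m_1\log(4m_1m_2))$ bits, so Theorem 3 applies. ∎

For $p\le2$, the number of tables in ordinary LSH can be bounded independently of $d$. Corollary 1 shows that this is impossible without false negatives.

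### 4.2 Linear maps do not suffice

The hash functions of [23, 29] first apply a linear map. For $2<p<\infty$, the rank of such a map may have to be polynomially larger than the optimal number of bits.

**Theorem 4.** *Let $p\ge2$. Consider a $(c,s,k)$-family, or a sketch with factor $c$, for $l_p^d$. Suppose that the bucket or the encoding of $x$ depends on $x$ only through a random linear map of rank at most $m$. Then $m\ge d/(2c^q)$.*

*Proof.* Let $E$ be the kernel of the map and let $F=E^\perp$. If $\operatorname{dist}(ce_i,E)<1$, then $ce_i$ has the same image as a point of $B$, so it is a false positive for the query $0$. Hence some outcome has $\operatorname{dist}(ce_i,E)\ge1$ for at least $d/2$ indices $i$. Fix this outcome and put
$$\tau_i=\max\{|v_i|^q:\ v\in F,\ \|v\|_q\le1\}.$$
By duality, $\tau_i\ge c^{-q}$ for these indices.

It remains to show that $\sum_i\tau_i\le m$. This is a known consequence of Lewis's theorem [20], and here is a direct proof. Drop the coordinates with $\tau_i=0$. For $v\in F$ let $\hat v_i=\tau_i^{1/2-1/q}v_i$. Since $q\le2$, we have $|v_i|^{2-q}\le\tau_i^{2/q-1}\|v\|_q^{2-q}$, and so $\|\hat v\|_2\le\|v\|_q$.

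The vector attaining $\tau_i$ therefore has $\hat v_i^2=\tau_i$ and $\|\hat v\|_2\le1$. So $\tau_i$ is at most the $i$-th diagonal entry of the orthogonal projection onto $\{\hat v:v\in F\}$. The trace of this projection is at most $m$. ∎

## 5 Conclusion and Future Work

For every fixed $p$, we have determined up to constants the trade-off between the approximation factor, the number of inspected buckets and the false positive probability in $l_p^d$. The same argument gives the optimal size of one-sided sketches. For a constant number of buckets, it gives the optimal factor in every normed space.

Several questions remain open.

- Can the optimal families be evaluated in polynomial time?
- Our query is known in full when it is compared with a sketch. What is the optimal size for $p>2$ when both points must be compressed?
- Our constant $C_p$ grows as $p$ decreases to $2$. Is some such growth necessary?
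- The bounds of Theorem 2 need not match for large $s$ or $k$. Which invariants describe $c_X(s,k)$ in general?

## Appendix A. Proof of Observation 1

We first work in one dimension. Put
$$G(w,a)=\tfrac12\big(|w+a|^p+|w-a|^p\big),\qquad J(a)=\frac{\int e^{-G(w,a)}dw}{\int e^{-|w|^p}dw}.$$
The denominator equals $2\Gamma(1+1/p)\le2$. By convexity, $G\ge\max\{|w|^p,|a|^p\}$, and $G$ is nondecreasing in $|a|$. We claim that
$$J(a)\le\exp\big(-\min\{a^2,|a|^p\}/30\big).\tag{4}$$

Let $|a|\le1$. The power mean inequality and Bernoulli's inequality give
$$\int_{-1}^1(G-|w|^p)\,dw=\frac{(1+a)^{p+1}+(1-a)^{p+1}-2}{p+1}\ge\frac{2(1+a^2)^{(p+1)/2}-2}{p+1}\ge a^2.$$
For $|w|\le1$ we have $G\le(w^2+a^2)^{p/2}\le2$, and so $e^{-|w|^p}-e^{-G}\ge e^{-2}(G-|w|^p)$. Hence $J(a)\le1-a^2/(2e^2)\le e^{-a^2/15}$.

If $1\le|a|^p\le2$, then $J(a)\le J(1)\le e^{-|a|^p/30}$. If $|a|^p\ge2$, then $G\ge(|w|^p+|a|^p)/2$ gives $J(a)\le2e^{-|a|^p/2}\le e^{-|a|^p/30}$. This proves (4).

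Now let $\theta(z)=\operatorname{vol}(B\cap(B+z))/\operatorname{vol}(B)$. By convexity, $\theta(\lambda z)\ge\theta(z)$ for $\lambda\in[0,1]$. We may assume that $\rho=\|z\|_p/2\le1$, since otherwise $\theta(z)=0$. Put $a=(d/2)^{1/p}z/2$. Integrating over level sets, we get
$$\int e^{-\max\{\|w+a\|_p^p,\|w-a\|_p^p\}}dw=\operatorname{vol}(B)\int_0^\infty e^{-t}t^{d/p}\,\theta(2at^{-1/p})\,dt.$$
Divide by the same identity for $a=0$, and bound the maximum from below by the average. We obtain
$$\mathbb E\,\theta(2aV^{-1/p})\le\prod_iJ(a_i),$$
where $V$ has the gamma distribution of shape $1+d/p$. The median of a gamma variable exceeds its shape minus $1/3$ [11]. So $\mathbb P[V\ge d/2]\ge1/2$, and therefore $\theta(z)\le2\prod_iJ(a_i)$.

Finally, $\sum_i|a_i|^p=d\rho^p/2$. There are two cases.

- If the coordinates with $|a_i|>1$ carry half of this sum, then $\sum_i\min\{a_i^2,|a_i|^p\}\ge d\rho^p/4\ge d\rho^2/4$.
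- Otherwise the remaining coordinates carry half. By the power mean inequality, their squares sum to at least $d(\rho^p/4)^{2/p}\ge d\rho^2/16$.

In both cases (4) gives $\theta(z)\le2e^{-d\rho^2/480}\le2e^{-d\|z\|_p^2/44^2}$. ∎

## Appendix B. Proof of Observation 3

Throughout, $\|v\|_q\le1$. We use Khintchine's inequality in the form $(\mathbb E|\langle v,\xi\rangle|^r)^{1/r}\le\sqrt r\,\|v\|_2$.

(a) If $p\le2$, then $\|v\|_2\le d^{1/p-1/2}$, and the claim follows.

Let $p>2$. The $r$ coordinates of $v$ of largest absolute value have $l_1$ norm at most $r^{1/p}$. Each other coordinate is at most $r^{-1/q}$ in absolute value, so together they have $l_2$ norm at most $r^{1/2-1/q}$. Thus
$$w_r(\xi)\le r^{1/p}+\sqrt r\cdot r^{1/2-1/q}=2r^{1/p}.$$

(b) If $p\le2$, take $Y=a\xi$ with $a=d^{1/2-1/p}$. Then $w_1(Y)\le1$. The coordinates of $Z$ are independent, with $\mathbb EZ_i^2=2ka^2$ and $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. The Paley–Zygmund inequality gives $\mathbb P[|Z_i|\ge a\sqrt k]\ge1/12$.

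By Chernoff's bound, at least $d/24$ coordinates are this large, except with probability $e^{-d/96}\le4^{-k}$. In that case $\|Z\|_p\ge a\sqrt k\,(d/24)^{1/p}\ge\sqrt{kd}/24$.

If $p>2$, take $Y=\pm d^{1/q}e_I$ with a uniform sign and a uniform index $I$. Since $\|v\|_1\le d^{1/p}$, we have $w_1(Y)\le1$. Call one of the $2k$ draws a *repeat* if its index occurred earlier. Given the past, a draw is a repeat with probability at most $2k/d\le1/256$. A union bound over sets of $\lceil k/2\rceil$ draws shows that there are at least $k/2$ repeats with probability at most $4^k\cdot256^{-k/2}=4^{-k}$.

With fewer than $k/2$ repeats, at least $k$ indices occur exactly once. Then $\|Z\|_p\ge k^{1/p}d^{1/q}$. ∎
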